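\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\eqd}{\stackrel{d}{=}}

\begin{document}

\begin{center}
{\Large\bf Exponential and Hypoexponential Distributions:\\[2pt]
A Short Proof of Yanev's Characterization}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A linear combination of $n\ge2$ independent copies of an exponential variable, with distinct positive coefficients, has a density that is a signed mixture of the densities of its terms. Yanev (2020) proved that no other non-negative variable with a density satisfies the same formula, provided Cram\'er's condition holds. We prove this in a few lines. As in the later proof of Rastegar and Roitershtein, moments are compared with those of an exponential variable. Both earlier proofs depend on a symmetric-function identity for the mixture weights; here the weights cancel and that identity is not needed. In a separate argument, we show that Yanev's theorem holds without any moment assumption.
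\end{abstract}

\section{Introduction and Main Results}

The time needed to pass through several consecutive stages is often modelled by a sum of independent exponential variables. The law of such a sum is called {\it hypoexponential}. Below, $X\sim{\rm Exp}(\lambda)$ means that $X$ has density $\lambda{\rm e}^{-\lambda x}$, $x\ge0$, where $\lambda>0$.

Fix $n\ge2$ and distinct positive numbers $\mu_1,\ldots,\mu_n$, and define the Lagrange weights
\[
\ell_j=\prod_{i\ne j}\frac{\mu_j}{\mu_j-\mu_i},\qquad j=1,\ldots,n.
\]
Let $X_1,\ldots,X_n$ be independent copies of a variable $X$ with density $f$. It is classical (see \cite{F71}, Chapter~I, or Lemma~\ref{lem} below) that for exponential $X$,
\begin{equation}\label{mix}
S_n:=\sum_{j=1}^n\mu_jX_j\quad\mbox{has density}\quad
\sum_{j=1}^n\frac{\ell_j}{\mu_j}f\left(\frac{x}{\mu_j}\right),\quad x\ge0.
\end{equation}
The main theorem of Yanev \cite{Y20} is the converse, under Cram\'er's condition that $\E[{\rm e}^{tX}]<\infty$ for all $t$ near zero. That condition makes all moments finite, and we use nothing more.

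\begin{theorem}\label{main}
Let $X$ be a non-negative random variable with density $f$ and finite moments of all orders. If (\ref{mix}) holds for one $n\ge2$ and one choice of distinct positive $\mu_1,\ldots,\mu_n$, then $X\sim{\rm Exp}(\lambda)$ for some $\lambda>0$.
\end{theorem}

For $\mu_j=1/j$, the case $n=2$ goes back to Arnold and Villase\~nor \cite{AV13}, who assumed a finite mean, and the case $n=3$ is in \cite{Y20a}. The general proof in \cite{Y20} expands the reciprocal of the Laplace transform and sorts the terms of a Leibniz expansion into three classes. The simplest earlier proof that we know is due to Rastegar and Roitershtein \cite{RR25}. They also need only finite moments, and they allow real-valued $X$ and, under a non-degeneracy condition, coefficients of either sign. They determine the derivatives of the characteristic function at zero recursively and compare them with those of an exponential law. The same device appears, for other equations, in \cite{KV19}.

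In both \cite{Y20} and \cite{RR25}, the key step is to show that the recursion can be solved. This is done through the identity
\begin{equation}\label{old}
\sum_{j=1}^n\ell_j\mu_j^k=
\sum_{\substack{\alpha_1+\cdots+\alpha_n=k\\ \alpha_i\ge0}}
\mu_1^{\alpha_1}\cdots\mu_n^{\alpha_n},
\end{equation}
whose right-hand side is then compared with $\sum_j\mu_j^k$; see \cite[Lemma~2(iii)]{Y20} and \cite[Lemma~2.1]{RR25}.

{\it Is it necessary to compute with the weights at all?} It is not. We keep from \cite{RR25} the idea of comparing $X$ with an exponential variable, one moment at a time. The new observation is that under (\ref{mix}) the ratio $\E[S_n^k]/\E[X^k]$ is the same for all solutions, and that this suffices, whatever the value of the ratio may be.

The same observation gives the second characterization in \cite{Y20}, also stated there under Cram\'er's condition.

\begin{theorem}\label{tail}
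Let $X$ be a non-negative random variable with survival function $\overline F$ and finite moments of all orders. Suppose that, for one $n\ge2$ and one choice of distinct positive $\mu_1,\ldots,\mu_n$,
\begin{equation}\label{mixtail}
S_n\quad\mbox{has density}\quad
\sum_{j=1}^n\frac{\ell_j}{\mu_j}\overline F\left(\frac{x}{\mu_j}\right),\quad x\ge0.
\end{equation}
Then $X\sim{\rm Exp}(1)$.
\end{theorem}

The weights can be removed from the statement of Theorem~\ref{main} as well as from its proof. This leads to a stronger result, which requires neither moments nor a density and allows ties among the coefficients. It is not used in proving Theorems \ref{main} and~\ref{tail}.

\begin{theorem}\label{free}
Let $n\ge2$ and let $\mu_1,\ldots,\mu_n$ be positive, not necessarily distinct. Let $X_0,\ldots,X_n$ be copies of a non-negative variable $X$ with $\Prob(X>0)>0$, and let $Y_0,\ldots,Y_n$ be ${\rm Exp}(1)$, all these variables being independent. If
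\begin{equation}\label{swap}
Y_0\sum_{j=1}^n\mu_jX_j\ \eqd\ X_0\sum_{j=1}^n\mu_jY_j,
\end{equation}
then $X\sim{\rm Exp}(\lambda)$ for some $\lambda>0$.
\end{theorem}

\begin{corollary}\label{cor}
Theorem~\ref{main} remains true when its moment assumption is deleted.
\end{corollary}

Section~\ref{sec:aux} recalls two textbook facts. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:end} comments on their scope.

\section{Auxiliaries}\label{sec:aux}

The following facts are also used in \cite{RR25}. We verify them for completeness.

\begin{lemma}\label{lem}
{\rm (i)} Every exponential variable satisfies (\ref{mix}).

{\rm (ii)} A non-negative variable with the moments of ${\rm Exp}(\lambda)$ is ${\rm Exp}(\lambda)$.
\end{lemma}

\begin{proof}
(i) We have the partial fraction decomposition
\begin{equation}\label{pf}
\prod_{j=1}^n\frac1{1+\mu_jt}=\sum_{j=1}^n\frac{\ell_j}{1+\mu_jt},
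\end{equation}
where the $j$th coefficient is found by multiplying by $1+\mu_jt$ and setting $t=-1/\mu_j$. With $t/\lambda$ in place of $t$, this is the Laplace transform of (\ref{mix}).

(ii) Summing the exponential series gives $\E[{\rm e}^{tX}]=\sum_{k\ge0}(t/\lambda)^k=\lambda/(\lambda-t)$ for $|t|<\lambda$. A moment generating function that is finite near zero determines the law.
\end{proof}

\section{Proofs of the Characterization Theorems}\label{sec:proofs}

Throughout, $Y_1,\ldots,Y_n$ are independent copies of an exponential variable $Y$, and $T_n:=\sum_j\mu_jY_j$. In each theorem $X$ is not almost surely zero, so its moments are positive.

\begin{proof}[Proof of Theorem \ref{main}]
Choose $Y$ with $\E[Y]=\E[X]$. Relation (\ref{mix}) holds for $X$ by assumption and for $Y$ by Lemma~\ref{lem}(i). Integrating $x^k$ against it gives
\[
\frac{\E[S_n^k]}{\E[X^k]}=\sum_{j=1}^n\ell_j\mu_j^k=\frac{\E[T_n^k]}{\E[Y^k]}.
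\]
Subtract $\sum_j\mu_j^k$ from the two ratios to get
\begin{equation}\label{key}
\frac{\E[P_k(X_1,\ldots,X_n)]}{\E[X^k]}=\frac{\E[P_k(Y_1,\ldots,Y_n)]}{\E[Y^k]},
\end{equation}
where $P_k(x_1,\ldots,x_n):=\big(\sum_j\mu_jx_j\big)^k-\sum_j(\mu_jx_j)^k$ collects the cross terms.

For $k\ge2$, $P_k$ is a non-empty sum of monomials with positive coefficients and with every exponent less than $k$. Suppose that $X$ and $Y$ have the same moments of orders less than $k$. By independence, the numerators in (\ref{key}) are then the same positive number, so $\E[X^k]=\E[Y^k]$. By induction all moments agree, and $X$ is exponential by Lemma~\ref{lem}(ii).
\end{proof}

As an illustration, $P_2=2\sum_{i<j}\mu_i\mu_jx_ix_j$. Thus (\ref{key}) with $k=2$ reads $(\E[X])^2/\E[X^2]=1/2$, that is, $X$ has coefficient of variation one.

\begin{proof}[Proof of Theorem \ref{tail}]
Take $Y\sim{\rm Exp}(1)$. Its density and survival function coincide, so it satisfies (\ref{mixtail}). Since $\int_0^\infty x^k\overline F(x)\,dx=\E[X^{k+1}]/(k+1)$, integrating $x^k$ against (\ref{mixtail}) gives
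\[
\frac{\E[S_n^k]}{\E[X^{k+1}]}=\frac1{k+1}\sum_{j=1}^n\ell_j\mu_j^k
=\frac{\E[T_n^k]}{\E[Y^{k+1}]},\qquad k\ge0.
\]
If the moments of $X$ and $Y$ agree up to order $k$, then $\E[S_n^k]=\E[T_n^k]>0$, so they agree at order $k+1$. Induction from $k=0$ and Lemma~\ref{lem}(ii) finish the proof.
\end{proof}

Both theorems of \cite{Y20} are now proved. The rest of this section concerns only the removal of the moment assumption from the first one.

\begin{proof}[Proof of Theorem \ref{free}]
We first show that the mean is finite, and then recover (\ref{key}) from bounded test functions.

\smallskip
{\it Step 1: the mean.} We may assume that $\mu_1$ is the largest coefficient. Taking Laplace transforms in (\ref{swap}) and integrating out the $Y_j$, we obtain
\begin{equation}\label{LT}
\E\left[\frac1{1+tS_n}\right]=\E\left[\prod_{j=1}^n\frac1{1+t\mu_jX}\right],\qquad t>0.
\end{equation}
Put $v(y)=y/(1+y)$ and $V_j=v(t\mu_jX)\in[0,1]$. The union bound, with the first two of $n$ independent events merged, gives $1-\prod_j(1-V_j)\le\sum_jV_j-V_1V_2$. Hence (\ref{LT}) implies
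\[
\E[V_1V_2]\le\sum_{j}\E[V_j]-\E[v(tS_n)].
\]
On the other hand, for non-negative $y_1,\ldots,y_n$ with sum $s$,
\[
\sum_jv(y_j)-v(s)=\sum_jv(y_j)\frac{s-y_j}{1+s}\le\sum_j\sum_{i\ne j}v(y_j)v(y_i).
\]
Take $y_j=t\mu_jX_j$. By independence and $V_j\le V_1$, the last two displays give
\[
\E[V_1V_2]\le n(n-1)(\E[V_1])^2.
\]
The bounded variable $Z=X/(1+t\mu_1X)$ satisfies $V_1=t\mu_1Z$ and $V_2\ge t\mu_2Z$. Therefore $\E[Z^2]\le K(\E[Z])^2$, where $K=n(n-1)\mu_1/\mu_2$ does not depend on $t$.

We now argue as for the Paley--Zygmund inequality. Choose $a>0$ with $\Prob(X>a)\le1/(4K)$. Since $Z\le X$, the Cauchy--Schwarz inequality yields
\[
\E[Z]\le a+\sqrt{\E[Z^2]\,\Prob(X>a)}\le a+\tfrac12\E[Z].
\]
So $\E[Z]\le2a$. Letting $t\downarrow0$, we get $\E[X]\le2a$ by monotone convergence.

\smallskip
{\it Step 2: the higher moments.} Relation (\ref{swap}) is preserved when all the $Y_j$ are multiplied by the same positive constant. We may thus take them to be copies of an exponential $Y$ with $\E[Y]=\E[X]$. Consider the vectors
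\[
A=(Y_0\mu_jX_j)_{j=1}^n\qquad\mbox{and}\qquad B=(X_0\mu_jY_j)_{j=1}^n.
\]
Corresponding coordinates have the same law, and by (\ref{swap}) so do the sums of the coordinates. For $r>0$ and $y\in[0,\infty)^n$ with sum $s$, put
\[
D_r(y):=\sum_j\min(y_j,r)-\min(s,r)=(s-r)_+-\sum_j(y_j-r)_+\ \ge0.
\]
Each term of the first expression is a bounded function of one coordinate or of the sum. Hence $\E[D_r(A)]=\E[D_r(B)]$. The second expression shows that
\[
k(k-1)\int_0^\infty r^{k-2}D_r(y)\,dr=s^k-\sum_jy_j^k,\qquad k\ge2.
\]
Tonelli's theorem and independence now give the equality, in $[0,\infty]$,
\[
\E[Y^k]\,\E[P_k(X_1,\ldots,X_n)]=\E[X^k]\,\E[P_k(Y_1,\ldots,Y_n)].
\]
If the moments of orders less than $k$ agree, the two expectations of $P_k$ are equal, finite and positive, so $\E[X^k]=\E[Y^k]$. Induction and Lemma~\ref{lem}(ii) complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
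Integrate the bounded function $1/(1+tx)$ against (\ref{mix}), and apply (\ref{pf}) at the point $tX$. The result is (\ref{LT}), which says that the two sides of (\ref{swap}) have the same Laplace transform. So Theorem~\ref{free} applies.
\end{proof}

\section{Concluding Remarks}\label{sec:end}

The proof of Theorem~\ref{main} uses the form of the weights only to know that the exponential law is a solution. Suppose that the $\ell_j$ in (\ref{mix}) are replaced by arbitrary real numbers, so that (\ref{old}) is no longer available. The same lines still show that any two non-negative solutions with equal means and all moments finite have the same moments.

To our knowledge, Corollary~\ref{cor} is new for general $n$. Theorem~\ref{free} also links it to the older characterization of Kotz and Steutel \cite{KS88} by the relation $X\eqd U(X_1+X_2)$, where $U$ is uniform on $(0,1)$ and independent of $X_1,X_2$. Indeed, multiply that relation by an independent sum $Y_1+Y_2$ and use $U(Y_1+Y_2)\eqd Y_0$. This gives (\ref{swap}) with $n=2$ and $\mu_1=\mu_2=1$. A different functional equation for tied coefficients, with all but one of them equal, is solved under Cram\'er's condition in \cite{Y22}.

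Our proofs rely on the positivity of the cross terms. They do not cover the coefficients of mixed sign treated in \cite{RR25}.

\begin{thebibliography}{9}

\bibitem{F71} Feller, W. {\it An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed.; Wiley: New York, 1971.

\bibitem{Y20} Yanev, G.P. Exponential and hypoexponential distributions: some characterizations. {\it Mathematics} {\bf 2020}, {\it 8}, 2207; arXiv:2012.08498.

\bibitem{AV13} Arnold, B.C.; Villase\~nor, J.A. Exponential characterizations motivated by the structure of order statistics in samples of size two. {\it Statist. Probab. Lett.} {\bf 2013}, {\it 83}, 596--601.

\bibitem{Y20a} Yanev, G.P. On Arnold--Villase\~nor conjectures for characterizing exponential distribution based on sample of size three. {\it REVSTAT} {\bf 2020}, {\it 18}, 177--188.

\bibitem{RR25} Rastegar, R.; Roitershtein, A. On a characterization of exponential and double exponential distributions. {\it REVSTAT} {\bf 2025}, {\it 23}, 47--52. Numbering as in arXiv:2203.10495.

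\bibitem{KV19} Klebanov, L.B.; Vol'kovich, Z.E. Some more results on characterization of the exponential distribution. arXiv:1911.11193, 2019.

\bibitem{KS88} Kotz, S.; Steutel, F.W. Note on a characterization of exponential distributions. {\it Statist. Probab. Lett.} {\bf 1988}, {\it 6}, 201--203.

\bibitem{Y22} Yanev, G.P. On characterization of the exponential distribution via hypoexponential distributions. arXiv:2204.00867, 2022.

\end{thebibliography}

\end{document}
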